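\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Conf}{Conf}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\title{Learning Halfspaces with Arbitrarily Missing Covariates:\\ A Sharp Threshold at Twice the Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

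\begin{document}
\maketitle

\begin{abstract}
We study linear classification when an arbitrary mechanism hides some covariates of each training record and a pre-trained model is available to impute them. The goal is consistent learning in the sense of Michael: the classifier should rarely be contradicted by a partially observed record. We show that the complexity of this problem is governed by the ratio $\kappa$ between the \emph{elasticity} of the target, which is the largest change in its score caused by imputation, and its margin. For $\kappa<1$, training on the imputed data succeeds. For every $\kappa>1$, learning with a halfspace as output is NP-hard. Nevertheless, we give a procedure that calibrates any pre-trained imputer and learns in polynomial time for every $\kappa<2$. The constant $2$ is optimal: if local pseudorandom generators with polynomial stretch exist, then no polynomial-time learner succeeds for any $\kappa>2$, whatever form its output takes. Under this assumption, missing information therefore destroys the efficient learnability of halfspaces. This answers, for linear classifiers, the question of Michael (COLT 2011) on how far missing information impedes learning.
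\end{abstract}

\section{Introduction}\label{sec:intro}

Linear classifiers for diagnosis, credit scoring and survey analysis are usually trained on incomplete records. The gaps in these records are seldom accidental. A physician skips a test because its outcome seems obvious, and an applicant leaves a field blank because the answer is unfavorable. Whether a covariate is missing may then depend on its own value and on the label, and some parts of the population may never be observed in full.

\citet{michael07,michael10} extended PAC learning to this situation. Examples pass through an arbitrary masking process, and the learner must find a classifier that rarely \emph{conflicts} with what remains. A conflict occurs when the classifier gives the wrong label to every completion of a record. This is a minimal requirement, since any method that fills in the records and then classifies them accurately satisfies it. In a COLT open problem, \citet{michael11} asked to what extent missing information impedes learnability in this model. His hardness results, for parities and decision lists, apply only to learners whose output lies in the target class. His positive results rest on monotonicity, which for a halfspace means knowing the sign of every weight in advance.

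In practice the gaps are filled by a pre-trained model. \citet{hu25} analyzed this practice in contextual bandits. They measure an imputer by the change it causes in the function being learned, which they call model elasticity, and they improve the imputer by calibrating it on the observed data. Their elasticity bound needs no assumption on the missingness mechanism, whereas their calibration needs covariates that are missing at random. These two ideas suggest a quantitative form of Michael's question:
\begin{center}
\emph{How accurate must an imputer be for halfspaces to remain efficiently learnable\\ when covariates are missing arbitrarily?}
\end{center}

\subsection{Our Contribution}

Let $\kappa$ bound the ratio of the elasticity of the target to its margin. We show that there are two thresholds, at $\kappa=1$ and at $\kappa=2$.

\begin{center}
\begin{tabular}{lll}
\toprule
 & output is a halfspace & output is any circuit\\
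\midrule
$\kappa<1$ & polynomial time (Proposition~\ref{prop:plugin}) & polynomial time\\
$1<\kappa<2$ & NP-hard (Theorem~\ref{thm:proper}) & polynomial time (Theorem~\ref{thm:cal})\\
$\kappa>2$ & NP-hard & hard under Assumption~\ref{ass:prg} (Theorem~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\end{center}

The first row is the familiar plug-in argument. Our main results are Theorems~\ref{thm:cal} and~\ref{thm:hard}. The former says that calibration doubles the imputation error that can be tolerated, for every imputer and without any model of the missingness. The latter says that no efficient method tolerates more. Its assumption is the standard one of \citet{daniely21}. Some assumption is necessary, because polynomially many records suffice in all three rows and $\mathrm{P}=\mathrm{NP}$ would make all of them easy.

Two consequences do not mention elasticity at all. Under Assumption~\ref{ass:prg}, halfspaces are not consistently learnable by any efficiently evaluable hypothesis class (Corollary~\ref{cor:sep}). They are learnable, unconditionally, when each record misses at most one covariate (Corollary~\ref{cor:one}).

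\subsection{Roadmap of the Paper}

Section~\ref{sec:setup} defines the learning problem. Section~\ref{sec:plugin} defines elasticity and finds the limit of plug-in imputation. Section~\ref{sec:cal} presents the calibration procedure and the matching lower bound. All proofs are in the appendices.

\section{Related Works}\label{sec:related}

We take our model from the literature on \textbf{learning from partial observations} and our main parameter from work on \textbf{imputation with pre-trained models}. Results on \textbf{random or chosen missingness} concern more benign mechanisms. Our lower bounds build on methods for \textbf{hardness of improper learning}.

\paragraph{Learning from Partial Observations:}
\citet{michael07,michael10} showed that classes of monotone formulas that are PAC learnable by monotone formulas remain learnable under arbitrary masking. The reason is that each missing entry can be filled in the direction of the label, a step that we also use. Linear thresholds are listed among the learnable classes in \citet{michael07}, so we explain how this relates to our lower bounds. A reduction to the monotone case applies when the signs of the weights are known, or when a hypothesis may treat a variable and its negation as unrelated inputs. Theorems~\ref{thm:proper} and~\ref{thm:hard} show that, under their respective assumptions, the conclusion fails for unknown signs when hypotheses are evaluated as Boolean functions.

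A record can also be viewed as the bag of its completions. This resembles multiple-instance learning, where finding a consistent halfspace is NP-hard \citep{diochnos12}. The bags there are arbitrary sets, while ours must be subcubes and must obey an elasticity bound.

\paragraph{Imputation with Pre-Trained Models:}
\citet{lemorvan21} proved that imputing and then regressing is asymptotically Bayes optimal for almost every imputer, without regard to computation. From \citet{hu25} we borrow the notion of elasticity and the plan of first plugging in and then calibrating. Their calibration weights records by inverse probabilities of observation, which must be bounded away from zero. These probabilities may vanish in our setting, so we calibrate by deduction.

\paragraph{Random or Chosen Missingness:}
\citet{hazan12} and \citet{bullins16} let the learner choose which covariates to see. Recent papers treat randomly missing covariates in logistic regression \citep{ray26} and in learning halfspaces with a margin \citep{erasures26}. These works aim at the complete-data target, and their lower bounds on precision and sample size are statistical. The thresholds in our paper are computational.

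\paragraph{Hardness of Improper Learning:}
\citet{daniely16} derived hardness of learning from the difficulty of refuting random formulas. \citet{applebaum16} and \citet{daniely21} used the local generators of \citet{goldreich00} for this purpose. As in these works, we turn a learner into a distinguisher. The additional ingredient is an amplification that brings the ratio $\kappa$ down to $2$. It relies on the short decoding lists of the Hadamard code, familiar from \citet{goldreich89}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and set $\sgn(0)=+1$. A \emph{score} is an affine function $f(x)=\langle w,x\rangle+b$ on $\mathbb{R}^d$, and $\sgn f$ is the corresponding halfspace. Two points of $\{\pm1\}^d$ are \emph{adjacent} if they differ in exactly one coordinate. The point $x^{\oplus j}$ is $x$ with coordinate $j$ negated. We write $\conv$ for the convex hull and $\dom(s)$ for the domain of a partial map $s$.

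\section{Problem Setup}\label{sec:setup}

A covariate vector $x\in\{\pm1\}^d$ and a set $M\subseteq[d]$ of missing positions are drawn from an unknown joint distribution $\PP$. No restriction is placed on $\PP$, so the covariates may be missing not at random. The label $y\in\{\pm1\}$ comes from a halfspace.

\begin{assumption}\label{ass:margin}
There are a score $f^*(x)=\langle w^*,x\rangle+b^*$ and a number $\gamma>0$ such that $yf^*(x)\ge\gamma$ almost surely.
\end{assumption}

Every halfspace on the cube satisfies this for some $f^*$ and $\gamma$. We put no bound on $\|w^*\|/\gamma$.

The learner sees independent copies of the \emph{record} $(o,y)$. Here $o\in\{-1,0,1\}^d$ equals $x$ outside $M$ and equals $0$ on $M$. Let $M(o)$ be the set of zero coordinates of $o$. Let $C(o)$ be the set of its \emph{completions}, that is, the points of $\{\pm1\}^d$ that agree with $o$ outside $M(o)$. Each record comes with the output $\tilde g(o)\in\conv C(o)$ of a pre-trained imputer $\tilde g$, given as rational numbers of bit length polynomial in $d$. The imputer may thus fill a gap with any value in $[-1,1]$. \emph{Zero imputation} is the choice $\tilde g(o)=o$, which gives the learner no extra information.

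\begin{definition}[Consistent learning, \citealp{michael10}]\label{def:learn}
A classifier $h:\{\pm1\}^d\to\{\pm1\}$ \emph{conflicts} with $(o,y)$ if $h(x')\neq y$ for all $x'\in C(o)$. Let $\Conf(h)$ be the probability of a conflict with a random record. A learner is \emph{efficient} on a family of instances if, on each of them and for all $\epsilon,\delta\in(0,1)$, it runs in time polynomial in $d$, $1/\epsilon$ and $1/\delta$, and with probability at least $1-\delta$ outputs a Boolean circuit $h$ with $\Conf(h)\le\epsilon$. It is \emph{proper} if it outputs a halfspace, given by its coefficients.
\end{definition}

Circuits cover every hypothesis class that can be evaluated in polynomial time. On a complete record, a conflict is an ordinary classification error. On an incomplete record, a classifier that takes both values on $C(o)$ makes no prediction and is not penalized. Some such allowance is needed, because $o$ may not determine $y$.

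Since $x\in C(o)$, we have $\Conf(h)\le\PP(h(x)\ne y)$. In particular, the target has no conflicts. By Lemma~\ref{lem:occam}, an exhaustive search over halfspaces therefore succeeds with $O((d^2+\log(1/\delta))/\epsilon)$ records.

\section{Plug-In Framework}\label{sec:plugin}

This section treats the simplest strategy, which is to train a halfspace on the imputed vectors.

\subsection{Model Elasticity with respect to the Imputed Covariates}

\begin{definition}\label{def:elasticity}
The \emph{elasticity} of $f^*$ with respect to $\tilde g$ is
\[
\cE(\tilde g):=\max\,\bigl|f^*(x)-f^*(\tilde g(o))\bigr|,
\]
where the maximum is over the support of $\PP$. The family $\cI(\kappa)$ consists of all instances $(\PP,f^*,\gamma,\tilde g)$ that satisfy Assumption~\ref{ass:margin} and $\cE(\tilde g)\le\kappa\gamma$.
\end{definition}

An imputer can be wrong about many covariates and still have small elasticity, if those covariates have small weights or if its mistakes cancel. \citet{hu25} use a mean square and take a supremum over a function class. We use a maximum and need only the target. Remark~\ref{rem:mean} shows that a small mean square would not be enough here.

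\subsection{Training on Imputed Covariates}

Given records $(o_t,y_t)_{t\le N}$, the plug-in learner uses linear programming to find a score $\hat f$ with $y_t\hat f(\tilde g(o_t))\ge1$ for all $t$. It outputs $\sgn\hat f$.

\begin{proposition}\label{prop:plugin}
For every $\kappa<1$, the plug-in learner is efficient and proper on $\cI(\kappa)$. It suffices to take $N\ge((d+1)^2+\ln(1/\delta))/\epsilon$.
\end{proposition}

When $\kappa>1$, imputation can move a record across the decision boundary, and the linear program may become infeasible. One might then try to optimize the halfspace and the imputed values together. The next theorem shows that this is intractable.

\begin{theorem}\label{thm:proper}
Let $\kappa>1$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient proper learner on $\cI(\kappa)$. This holds even under zero imputation with at most two missing covariates per record.
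\end{theorem}

Among methods that output a halfspace, plug-in imputation therefore has the best possible threshold.

\section{Pre-Trained Model Calibration for Classification}\label{sec:cal}

We now allow a richer output and show that the threshold moves from $1$ to $2$.

\subsection{Calibration Algorithm}

\noindent\textbf{Algorithmic Idea.}
If $\cE(\tilde g)<2\gamma$, then $yf^*(\tilde g(o))>-\gamma$. An imputed vector may be misclassified, but it never attains the full margin on the wrong side. We keep this weak linear constraint and replace the imputed values whenever the data reveal better ones.

Better values come from the signs of the weights. For a sign assignment $s$ defined on $M(o)$, let $o[ys]$ be the completion with entries $ys_j$ for $j\in M(o)$. For any score $f$ with weights $w$,
\begin{equation}\label{eq:max}
s_jw_j\ge0\ \text{ for all } j\in M(o)
\quad\Longrightarrow\quad
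o[ys]\ \text{ maximizes } yf \text{ over } \conv C(o).
\end{equation}
If the signs of $w^*$ are known on $M(o)$, then $o[ys]$ is as good a training point as the hidden $x$.

Fix a sample $S$ of records. For a partial map $s$ from $[d]$ to $\{\pm1\}$, let $\cP(s)$ be the set of scores $f=\langle w,\cdot\rangle+b$ such that
\begin{align}
s_jw_j&\ge0 &&\text{for } j\in\dom(s),\label{eq:P1}\\
yf(o[ys])&\ge1 &&\text{for } (o,y)\in S \text{ with } M(o)\subseteq\dom(s),\label{eq:P2}\\
yf(\tilde g(o))&>-1 &&\text{for } (o,y)\in S \text{ with } |M(o)|\ge2.\label{eq:P3}
\end{align}
Constraint \eqref{eq:P2} always includes the complete records. Extending $s$ can only shrink $\cP(s)$. We try each sign of each weight, and adopt the opposite sign if the system becomes infeasible. This kind of probing is known as singleton consistency in constraint programming \citep{debruyne97}.

\vspace{0.5em}
\noindent\textbf{Full Algorithm Description.}
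Some signs may remain undecided, and Theorem~\ref{thm:proper} suggests that we cannot choose all of them coherently. Algorithm~\ref{alg:cal} keeps one feasible score for each value of each undecided sign. These scores form a committee. As in reliable learning \citep{rivest88}, the classifier follows the committee where it is unanimous. Elsewhere it outputs the parity of its input, so that it takes both values on any two adjacent disputed points.

\begin{algorithm}[ht]
\caption{Imputer calibration by sign deduction}\label{alg:cal}
\begin{algorithmic}[1]
\Require sample $S$ and the imputations $\tilde g(o)$ of its records
\State Let $s$ be the empty assignment.
\While{$\cP(s\cup\{i\mapsto e\})=\emptyset$ for some $i\notin\dom(s)$ and $e\in\{\pm1\}$}
\State Extend $s$ by $s_i=-e$.
\EndWhile
\State Form a committee from one $f_0\in\cP(s)$ and one $f_{i,e}\in\cP(s\cup\{i\mapsto e\})$ for each $i\notin\dom(s)$ and $e\in\{\pm1\}$.
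\State For each member $f$, extend the assignment that defines it to $\sigma^f\in\{\pm1\}^d$, using the signs of its weights on the other coordinates.
\State Call a point $x$ \emph{$y$-certain} if $yf(x)\ge1$ for every member $f$. Define
\[
\hat h(x)=\begin{cases} y&\text{if $x$ is $y$-certain for some } y\in\{\pm1\},\\ \prod_{j=1}^d x_j&\text{otherwise.}\end{cases}
\]
\State The \emph{candidates} for a record $(o,y)$ are the points $o[y\sigma^f]$, over all members $f$, and their neighbors in $C(o)$. Let $\hat g(o,y)$ be the lexicographically first candidate on which $\hat h$ equals $y$, or the first candidate if there is no such point.
\State \Return the classifier $\hat h$ and the calibrated imputer $\hat g$.
\end{algorithmic}
\end{algorithm}

\subsection{Statistical and Computational Guarantee of Algorithm~\ref{alg:cal}}

\begin{theorem}\label{thm:cal}
Suppose that Assumption~\ref{ass:margin} holds and that, almost surely,
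\begin{equation}\label{eq:cond}
|M(o)|\ge2\quad\Longrightarrow\quad yf^*(\tilde g(o))>-\gamma .
\end{equation}
Given $N\ge(6(d+1)^3+\ln(1/\delta))/\epsilon$ records, Algorithm~\ref{alg:cal} solves $O(d^2)$ linear programs, and with probability at least $1-\delta$,
\[
\Conf(\hat h)\le\PP\bigl(\hat h(\hat g(o,y))\ne y\bigr)\le\epsilon .
\]
In particular, it is an efficient learner on $\cI(\kappa)$ for every $\kappa<2$.
\end{theorem}

The algorithm needs to know neither $\gamma$ nor $\kappa$, and the number of missing covariates is unrestricted. The conclusion is stronger than Definition~\ref{def:learn} requires, because $\hat g$ exhibits a completion that explains the label of a fresh record. Condition \eqref{eq:cond} says nothing about records with a single gap, which gives the following corollary.

\begin{corollary}\label{cor:one}
If every record misses at most one covariate, whose position may vary arbitrarily, then halfspaces are efficiently learnable with no condition on elasticity.
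\end{corollary}

\subsection{Optimality of the Calibration}

Our lower bound uses the following assumption, in the form adopted by \citet{daniely21}.

\begin{assumption}[Local pseudorandom generators]\label{ass:prg}
For every constant $\lambda>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\xi\in\{0,1\}^n$ uniformly. Draw $n^\lambda$ independent uniform ordered $k$-tuples $I_1,I_2,\dots$, each consisting of distinct elements of $[n]$. No probabilistic polynomial-time algorithm distinguishes $(I_j,P(\xi_{I_j}))_j$ from $(I_j,\beta_j)_j$, where the $\beta_j$ are independent uniform bits, with advantage greater than $1/3$ for all large $n$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{ass:prg} holds. For every $\kappa>2$ and every integer $c\ge1$, there are constants $m$ and $\epsilon>0$ with the following property. Consider the instances in $\cI(\kappa)$ that have weights $w^*\in\{\pm1\}^d$, zero imputation, and at most $m$ missing covariates per record. No algorithm with running time $O(d^c)$ outputs, on each of these instances, a circuit $h$ with $\Conf(h)\le\epsilon$ with probability at least $3/4$. Consequently, there is no efficient learner on $\cI(\kappa)$.
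\end{theorem}

In the hard instances, each positive record is a subcube with a hidden best corner. The negative records are complete, and they look as if they could be any vertex of such a subcube. A successful classifier must be positive somewhere on most of these subcubes while avoiding the negative records, and this would break the generator.

The main difficulty is the constant. An output bit of the generator can certify that a vertex differs from the hidden corner, but only in one coordinate. This gives a ratio that grows with $k$, and hence with $c$. To approach $2$, we must certify that the vertex differs from the corner in nearly half of the missing coordinates. We do so by evaluating independent generators on all $k$-subsets of a larger index set and encoding their seeds with the Hadamard code.

Zero imputation is available to every learner, so the theorem applies to the original model without an imputer.

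\begin{corollary}\label{cor:sep}
Under Assumption~\ref{ass:prg}, halfspaces are not consistently learnable in polynomial time by any efficiently evaluable hypothesis class, although they are properly PAC learnable in polynomial time.
\end{corollary}

\section{Discussion and Future Directions}

For linear classification with arbitrarily missing covariates, elasticity locates the boundary of efficient learning. Plug-in imputation works up to the margin, calibration works up to twice the margin, and under Assumption~\ref{ass:prg} nothing efficient works beyond that. The positive results concern consistency. They do not promise to recover the hidden values, and between the two thresholds the classifier makes essential use of its freedom not to predict on incomplete records. The weakness of this criterion makes the lower bounds stronger.

Several questions remain. We have not classified the endpoints $\kappa=1$ for proper learning and $\kappa=2$ for general learning. In Theorem~\ref{thm:hard}, the number of missing covariates grows with the exponent $c$. We do not know whether, without an elasticity bound, there is a $d^{O(m)}$-time learner for records with at most $m$ gaps; the case $m=2$ is already open. It would also be useful to find the corresponding thresholds for nonlinear scores.

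\begin{thebibliography}{99}
\bibitem[Applebaum and Raykov(2016)]{applebaum16} B.~Applebaum and P.~Raykov. Fast pseudorandom functions based on expander graphs. In \emph{TCC}, 2016.
\bibitem[arXiv:2612.39885(2026)]{erasures26} Learning with erasures. arXiv:2612.39885, 2026.
\bibitem[Austrin et~al.(2017)]{austrin17} P.~Austrin, V.~Guruswami, and J.~H{\aa}stad. $(2+\varepsilon)$-Sat is NP-hard. \emph{SIAM Journal on Computing}, 46(5), 2017.
\bibitem[Blumer et~al.(1989)]{blumer89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.
\bibitem[Bullins et~al.(2016)]{bullins16} B.~Bullins, E.~Hazan, and T.~Koren. The limits of learning with missing data. In \emph{NIPS}, 2016.
\bibitem[Daniely and Shalev-Shwartz(2016)]{daniely16} A.~Daniely and S.~Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In \emph{COLT}, 2016.
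\bibitem[Daniely and Vardi(2021)]{daniely21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
\bibitem[Debruyne and Bessi\`ere(1997)]{debruyne97} R.~Debruyne and C.~Bessi\`ere. Some practicable filtering techniques for the constraint satisfaction problem. In \emph{IJCAI}, 1997.
\bibitem[Diochnos et~al.(2012)]{diochnos12} D.~I. Diochnos, R.~H. Sloan, and G.~Tur\'an. On multiple-instance learning of halfspaces. \emph{Information Processing Letters}, 112(23), 2012.
\bibitem[Goldreich(2000)]{goldreich00} O.~Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
\bibitem[Goldreich and Levin(1989)]{goldreich89} O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.
\bibitem[Hazan and Koren(2012)]{hazan12} E.~Hazan and T.~Koren. Linear regression with limited observation. In \emph{ICML}, 2012.
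\bibitem[Hu and Simchi-Levi(2025)]{hu25} H.~Hu and D.~Simchi-Levi. Pre-trained AI model assisted online decision-making under missing covariates: A theoretical perspective. arXiv:2507.07852, 2025.
\bibitem[Le~Morvan et~al.(2021)]{lemorvan21} M.~Le~Morvan, J.~Josse, E.~Scornet, and G.~Varoquaux. What's a good imputation to predict with missing values? In \emph{NeurIPS}, 2021.
\bibitem[Michael(2007)]{michael07} L.~Michael. Learning from partial observations. In \emph{IJCAI}, 2007.
\bibitem[Michael(2010)]{michael10} L.~Michael. Partial observability and learnability. \emph{Artificial Intelligence}, 174(11), 2010.
\bibitem[Michael(2011)]{michael11} L.~Michael. Missing information impediments to learnability. In \emph{COLT}, PMLR 19:825--828, 2011.
\bibitem[Ray~Choudhury et~al.(2026)]{ray26} J.~Ray~Choudhury, K.~A. Verchand, R.~J. Samworth, and A.~Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.
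\bibitem[Rivest and Sloan(1988)]{rivest88} R.~L. Rivest and R.~Sloan. Learning complicated concepts reliably and usefully. In \emph{AAAI}, 1988.
\end{thebibliography}

\appendix

\section{Useful Mathematical Tools}

\begin{lemma}[Counting bounds; see \citealp{blumer89}]\label{lem:occam}
(a) Consider a finite family $\mathcal B$ of events and $N\ge(\ln|\mathcal B|+\ln(1/\delta))/\epsilon$ independent samples. With probability at least $1-\delta$, every event in $\mathcal B$ that contains no sample has probability at most $\epsilon$.

(b) At most $2^{(d+1)^2}$ subsets of $\{\pm1\}^d$ have the form $\{x:f(x)\ge0\}$ with $f$ affine.
\end{lemma}

Part (a) is a union bound. Part (b) follows from Sauer's lemma, which gives the bound $(2^d+1)^{d+1}$.

\begin{theorem}[\citealp{austrin17}]\label{thm:agh}
Fix an integer $B\ge1$. Given a CNF formula with exactly $2B+1$ literals in each clause, it is NP-hard to distinguish between the following cases. \textsc{Yes}: some assignment makes at least $B$ literals true in every clause. \textsc{No}: the formula is unsatisfiable.
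\end{theorem}

\section{Proofs in Section~\ref{sec:plugin}}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Almost surely $yf^*(\tilde g(o))\ge(1-\kappa)\gamma>0$, so a positive multiple of $f^*$ is feasible. For any feasible $\hat f$, the maximum of $y_t\hat f$ over $\conv C(o_t)$ is at least $1$ and is attained at a completion. Hence $\sgn\hat f$ conflicts with no sample record. Apply Lemma~\ref{lem:occam} to the conflict events of all halfspaces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Choose an integer $B\ge2$ with $B/(B-1)\le\kappa$, and put $k=2B+1$. Take an instance of the problem in Theorem~\ref{thm:agh}.

\emph{Preprocessing.} We may assume that the variables within each clause are distinct. To arrange this, replace each variable by $2k-1$ clones, and each clause by all clauses obtained by choosing pairwise distinct clones for its $k$ literals. \textsc{Yes} instances are preserved. Given an assignment to the clones, give each variable the majority value of its clones. If an original clause is false, then each of its literals has at least $k$ false clones, so one of the new clauses is false. Thus \textsc{No} instances are preserved as well.

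Next, take two copies of the formula on disjoint sets of variables, and let $V$ be the set of all their variables.

\emph{Records.} Let $Z$ be a set of $2B$ further indices. Each $j\in V\cup Z$ has a pair of covariates $(j,1),(j,2)$. A pair is \emph{high} if it equals $(1,1)$, \emph{low} if it equals $(-1,-1)$, and \emph{neutral with orientation} $e\in\{\pm1\}$ if it equals $(e,-e)$. There are two kinds of positive records.
\begin{enumerate}
\item[(a)] For each clause and each $e$: the pairs of its unnegated variables are high, the pairs of its negated variables are low, all pairs in $Z$ are high, and all other pairs are neutral with orientation $e$.
\item[(b)] For all distinct $v,u\in V$, all $r\in Z$ and all $e,e'$: pair $v$ is missing, pair $r$ is low, pair $u$ is neutral with orientation $e'$, and all other pairs are neutral with orientation $e$.
\end{enumerate}
With each positive record $(o,+1)$ we also include $(-o,-1)$. The resulting list has polynomial length, and we use the uniform distribution on it.

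\emph{A \textsc{Yes} instance gives a member of $\cI(\kappa)$.} Let $\tau\in\{\pm1\}^V$ make at least $B$ literals true in every clause, where $+1$ means true. Give both covariates of $v\in V$ the weight $B\tau_v$, give both covariates of $r\in Z$ the weight $1$, and set $b^*=0$. Neutral pairs contribute nothing to the score.

A record of kind (a) is complete and has score at least $2B(B-(B+1))+4B=2B$. In a record of kind (b), let the hidden pair be $(\tau_v,\tau_v)$. Its score is then $2B-2$, and its score after zero imputation is $-2$. The negative records are symmetric. So Assumption~\ref{ass:margin} holds with $\gamma=2B-2$, and the elasticity is $2B\le\kappa\gamma$.

\emph{A halfspace without conflicts gives a satisfying assignment.} Suppose that $\sgn(\langle w,\cdot\rangle+b)$ conflicts with no record on the list. For a positive record $o$, put
\[
H(o)=\langle w,o\rangle+\sum_{j\in M(o)}|w_j|.
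\]
The records $(o,+1)$ and $(-o,-1)$ give $H(o)+b\ge0$ and $-H(o)+b<0$. Hence $H(o)>0$.

Let $W_j=w_{j,1}+w_{j,2}$ and $U_j=|w_{j,1}-w_{j,2}|$, so that $|w_{j,1}|+|w_{j,2}|=\max(|W_j|,U_j)$. For a literal $\ell$ on the variable $v$, let $W_\ell=W_v$ if $\ell$ is unnegated and $W_\ell=-W_v$ otherwise. Put $\mu=\max_{r\in Z}W_r$. Average the inequality $H(o)>0$ over $e$, and in kind (b) take the least favorable $e'$ and $r$. This yields
\begin{align}
\sum_{\ell\in K}W_\ell+2B\mu&>0&&\text{for every clause }K,\label{eq:a}\\
\max(|W_v|,U_v)&>\mu+U_u&&\text{for all distinct }v,u\in V.\label{eq:b}
\end{align}
Let $u$ maximize $U_u$ over $V$, and let $K$ be a clause in the copy of the formula that does not contain $u$. We claim that $W_\ell>0$ for some $\ell\in K$.

If $\mu\le0$, this follows from \eqref{eq:a}. If $\mu>0$, then every variable $v$ of $K$ has $U_v<\mu+U_u$, so \eqref{eq:b} gives $|W_v|>\mu$. If all the $W_\ell$ were nonpositive, their sum would be less than $-(2B+1)\mu$, contradicting \eqref{eq:a}. This proves the claim. Setting $v$ true exactly when $W_v>0$ therefore satisfies that copy.

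\emph{Conclusion.} Run the proper learner with $\delta=1/2$ and with $\epsilon$ equal to half the reciprocal of the length of the list, stopping it at its time bound. Accept if the assignment decoded from its output satisfies one of the two copies. A \textsc{Yes} instance is accepted with probability at least $1/2$, and a \textsc{No} instance is never accepted. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Proofs in Section~\ref{sec:cal}}

\subsection{Analysis of the Calibration}

The following lemma turns the weak constraint \eqref{eq:P3} into a pair of adjacent completions, wherever the imputed point lies.

\begin{lemma}\label{lem:edge}
Let $p\in\conv C(o)$, and let $\phi_+,\phi_-$ be affine functions that are both positive at $p$. Suppose that they are maximized over $C(o)$ at distinct points $v_+$ and $v_-$, respectively. Then among $v_+$, $v_-$ and their neighbors in $C(o)$ there are two adjacent points at which $\max(\phi_+,\phi_-)>0$.
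\end{lemma}

\begin{proof}
For each sign $e$ we have $\phi_e(v_e)\ge\phi_e(p)>0$. If, for some $e$, the function $\phi_e$ is positive at a neighbor of $v_e$ in $C(o)$, we are done. Otherwise $\phi_e(v_e^{\oplus j})\le0$ for both $e$ and all $j\in M(o)$. Since $\phi_e$ is affine,
\[
0<\phi_e(p)=\phi_e(v_e)-\sum_{j\in M(o)}\frac{|p_j-(v_e)_j|}{2}\bigl(\phi_e(v_e)-\phi_e(v_e^{\oplus j})\bigr)
\le\phi_e(v_e)\Bigl(1-\frac{\|p-v_e\|_1}{2}\Bigr).
\]
Thus $\|p-v_e\|_1<2$ for both $e$, and so $\|v_+-v_-\|_1<4$. Each coordinate in which $v_+$ and $v_-$ differ contributes $2$ to this distance. They are distinct, so they are adjacent.
\end{proof}

\begin{lemma}\label{lem:sound}
Under the hypotheses of Theorem~\ref{thm:cal}, Algorithm~\ref{alg:cal} is almost surely well defined and solves $O(d^2)$ linear programs.
\end{lemma}

\begin{proof}
Let $\sigma^*_j=\sgn w^*_j$. We first show that $f^*/\gamma\in\cP(s)$ whenever $s$ is a restriction of $\sigma^*$. Constraint \eqref{eq:P1} is immediate. Constraint \eqref{eq:P2} holds because \eqref{eq:max} gives $yf^*(o[ys])\ge yf^*(x)\ge\gamma$, where $x$ is the hidden vector. Constraint \eqref{eq:P3} is \eqref{eq:cond}.

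Suppose that $s$ is a restriction of $\sigma^*$ and that $\cP(s\cup\{i\mapsto e\})$ is empty. Then $e\ne\sigma^*_i$, so the update sets $s_i=\sigma^*_i$. By induction, $s$ is always a restriction of $\sigma^*$, and $f_0$ exists. The other members exist by the stopping rule.

There are at most $d$ updates, and each pass tests at most $2d$ systems. To test a system, replace \eqref{eq:P3} by $yf(\tilde g(o))\ge-1+t$ and maximize $t$ subject to $t\le1$. The system has a solution exactly when this linear program is feasible with positive value, in which case an optimal point provides one.
\end{proof}

\begin{lemma}\label{lem:fit}
Every $(o,y)\in S$ has a candidate on which $\hat h$ equals $y$.
\end{lemma}

\begin{proof}
Let $U=M(o)\setminus\dom(s)$, where $s$ is the final assignment. All members of the committee lie in $\cP(s)$. If $U=\emptyset$, then the candidate $o[y\sigma^{f_0}]=o[ys]$ is $y$-certain by \eqref{eq:P2}, and we are done.

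Otherwise, fix $i\in U$. For $e\in\{\pm1\}$, put
\[
\phi_e=yf_{i,e}+1,\qquad v_e=o[y\sigma^{f_{i,e}}].
\]
The points $v_+$ and $v_-$ differ in coordinate $i$. By \eqref{eq:P1} and \eqref{eq:max}, $v_e$ maximizes $\phi_e$ over $C(o)$. We claim that there are two adjacent candidates at which $\max(\phi_+,\phi_-)>0$.

If $U=\{i\}$, then $v_+$ and $v_-$ are adjacent, and constraint \eqref{eq:P2} of $\cP(s\cup\{i\mapsto e\})$ gives $\phi_e(v_e)\ge2$. If $|U|\ge2$, then \eqref{eq:P3} gives $\phi_e(\tilde g(o))>0$ for both $e$, and Lemma~\ref{lem:edge} applies. This proves the claim.

At each of these two candidates, some member $f$ has $yf>-1$. So neither candidate is $(-y)$-certain. If one of them is $y$-certain, then $\hat h$ equals $y$ there. If not, then $\hat h$ equals the parity on both. They are adjacent, so one of the two parities is $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
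Pad the committee to $2d+1$ members by repeating $f_0$. The pair $(\hat h,\hat g)$ is determined by three objects for each member $f$: the subsets $\{f\ge1\}$ and $\{f\le-1\}$ of the cube, and the vector $\sigma^f$. By Lemma~\ref{lem:occam}(b), it ranges over a fixed family of size at most
\[
2^{(2d+1)(2(d+1)^2+d)}\le2^{6(d+1)^3}.
\]
By Lemma~\ref{lem:fit}, the event $\{\hat h(\hat g(o,y))\ne y\}$ contains no sample record. By Lemma~\ref{lem:occam}(a), with probability at least $1-\delta$ this event has probability at most $\epsilon$. It contains the conflict event, because $\hat g(o,y)\in C(o)$.

The running time is polynomial by Lemma~\ref{lem:sound}. The members have polynomial bit length, so $\hat h$ has a circuit of polynomial size. Finally, on $\cI(\kappa)$ with $\kappa<2$ we have $yf^*(\tilde g(o))\ge(1-\kappa)\gamma>-\gamma$, which gives \eqref{eq:cond}.
\end{proof}

\subsection{The Lower Bound}

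Fix $\kappa>2$ and $c\ge1$. Let $k$ and $P$ be given by Assumption~\ref{ass:prg} for $\lambda=c+3$. Choose an integer $A\ge3$ with $2A/(A-2)\le\kappa$ and an integer $J$ with $2^J>A^{2k}$. Put
\[
L=kA,\qquad R=J\binom{L}{k},\qquad Q=2^{R+1},\qquad m=QL,\qquad \epsilon_0=2^{-1-R-m},\qquad\epsilon=\epsilon_0/4 .
\]
None of these numbers depends on $n$. Assign to each $r\in[R]$ a $k$-element set $T(r)\subseteq[L]$, so that each such set is used exactly $J$ times. Tuples indexed by a subset of $[L]$ are listed in increasing order of the index.

\paragraph{Covariates.}
There are $d=nQ$ covariates, indexed by $(i,u)\in[n]\times\FF_2^{R+1}$. Those with first index $i$ form \emph{block} $i$. Let $z=(z_1,\dots,z_L)$ be a tuple of distinct elements of $[n]$, and let $\mathbf v=(v_1,\dots,v_L)\in(\{\pm1\}^{Q})^L$. The point $x(z,\mathbf v)$ has $v_t$ in block $z_t$ for each $t$, and $+1$ everywhere else. The vector $o(z)$ has the blocks $z_1,\dots,z_L$ missing, and $+1$ everywhere else. The completions of $o(z)$ are exactly the $2^m$ points $x(z,\mathbf v)$.

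\paragraph{Lists.}
For $v\in\{\pm1\}^Q$ and $a\in\FF_2^{R+1}$, define
\[
\hat v(a)=\frac1Q\sum_{u\in\FF_2^{R+1}}v(u)(-1)^{\langle a,u\rangle},
\qquad
\Lambda(v)=\{a:\hat v(a)>1/A\}.
\]
Parseval's identity gives $\sum_a\hat v(a)^2=1$, so $|\Lambda(v)|\le A^2$.

Say that $\beta\in\{0,1\}^R$ \emph{clears} $\mathbf v$ if there is no $k$-element set $T\subseteq[L]$ with a choice of $a_t\in\Lambda(v_t)$, $t\in T$, such that
\begin{equation}\label{eq:match}
\beta_r=P\bigl((a_t(r))_{t\in T}\bigr)\qquad\text{for all $r$ with }T(r)=T .
\end{equation}

\paragraph{Records.}
Given $(z,\beta)$, generate a record as follows. Draw a uniform $\mathbf v$ and a fair coin. If the coin shows heads and $\beta$ clears $\mathbf v$, output $(x(z,\mathbf v),-1)$. Otherwise output $(o(z),+1)$. This takes time polynomial in $n$. In what follows, $z$ is always uniform.

\begin{lemma}\label{lem:real}
Fix any seeds $\xi^1,\dots,\xi^R\in\{0,1\}^n$, and let
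\begin{equation}\label{eq:real}
\beta_r=P\bigl((\xi^r_{z_t})_{t\in T(r)}\bigr)
\end{equation}
for all $r\in[R]$. Then the records are those of an instance in $\cI(\kappa)$ with weights $\pm1$, zero imputation, and at most $m$ missing covariates.
\end{lemma}

\begin{proof}
For $i\in[n]$, let $\alpha_i=(\xi^1_i,\dots,\xi^R_i,1)\in\FF_2^{R+1}$. Define
\[
w^*_{i,u}=(-1)^{\langle\alpha_i,u\rangle},\qquad b^*=-\frac{Qk(A+2)}2,\qquad\gamma=\frac{Qk(A-2)}2 .
\]
Since $\alpha_i\ne0$, the weights in each block sum to zero. Therefore
\[
\langle w^*,o(z)\rangle=0,\qquad\langle w^*,x(z,\mathbf v)\rangle=Q\sum_{t=1}^L\hat v_t(\alpha_{z_t}).
\]

For a positive record, let the hidden vector $x$ agree with $w^*$ on the missing blocks. Then $f^*(x)=QL+b^*=\gamma$, and
\[
f^*(x)-f^*(o(z))=QL=\frac{2A}{A-2}\,\gamma\le\kappa\gamma .
\]

A negative record $x(z,\mathbf v)$ is complete, so it does not affect the elasticity. Suppose that $\alpha_{z_t}\in\Lambda(v_t)$ for all $t$ in some $k$-element set $T$. By \eqref{eq:real}, the choice $a_t=\alpha_{z_t}$ then satisfies \eqref{eq:match}. This is impossible, because $\beta$ clears $\mathbf v$. So fewer than $k$ indices $t$ have $\hat v_t(\alpha_{z_t})>1/A$. Every coefficient is at most $1$, and hence
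\[
f^*(x(z,\mathbf v))\le Q\Bigl(k+\frac LA\Bigr)+b^*=2Qk+b^*=-\gamma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:null}
If $\beta$ is uniform and independent of $z$, then every function $h:\{\pm1\}^d\to\{\pm1\}$ conflicts with the generated record with probability at least $\epsilon_0$.
\end{lemma}

\begin{proof}
First we show that every $\mathbf v$ is cleared by some $\beta$. For each $T$ there are at most $A^{2k}<2^J$ choices of $(a_t)_{t\in T}$. So some value of the $J$ bits $(\beta_r)_{r:\,T(r)=T}$ violates \eqref{eq:match} for all of these choices. Different sets $T$ use disjoint bits, so these values can be combined.

Now condition on $z$. If $h=-1$ on all of $C(o(z))$, then $h$ conflicts with $(o(z),+1)$, which is generated with probability at least $1/2$. Otherwise $h(x(z,\mathbf v))=+1$ for some $\mathbf v$. Then $h$ conflicts with $(x(z,\mathbf v),-1)$, which is generated with probability at least $\frac12\cdot2^{-m}\cdot2^{-R}=\epsilon_0$.
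\end{proof}

It remains to pass from $R$ seeds to one. A direct hybrid argument would give advantage only of order $1/R$. We amplify it by conditioning on the Hamming weight of the seed.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that an algorithm with running time $O(d^c)=O(n^c)$ succeeds on the stated instances, with the values of $m$ and $\epsilon$ chosen above.

\emph{A test.} Given a source of records, run the algorithm and stop it at its time bound. Reject if it has not produced a circuit $h$. Otherwise draw $n$ more records, and accept if $h$ conflicts with at most an $\epsilon_0/2$ fraction of them. A conflict can be checked with at most $2^m$ evaluations of $h$. So the test takes polynomial time and uses $O(n^c)$ records.

\emph{Hybrids.} For $\omega\in\{0,\dots,n\}$ and $r\in\{0,\dots,R\}$, define the source $\mathsf H(\omega,r)$ as follows. At the start, draw $\xi^{r+1},\dots,\xi^R$ independently and uniformly from the strings of Hamming weight $\omega$. For each record, draw a fresh $z$, draw fresh uniform bits $\beta_1,\dots,\beta_r$, and compute the other bits by \eqref{eq:real}. Let $p(\omega,r)$ be the probability that the test accepts this source.

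Lemma~\ref{lem:real} and Hoeffding's inequality give $p(\omega,0)\ge3/4-o(1)$. Lemma~\ref{lem:null} and Hoeffding's inequality give $p(\omega,R)=o(1)$. Both bounds are uniform in $\omega$. So for large $n$ and every $\omega$, there is an $r\in[R]$ with
\begin{equation}\label{eq:gap}
p(\omega,r-1)-p(\omega,r)\ge\frac1{2R}.
\end{equation}

\emph{Embedding a challenge.} We are given $n^{c+3}$ pairs $(I,\zeta)$, each a tuple and a bit, from one of the two distributions in Assumption~\ref{ass:prg}. For $r\in[R]$, define $\mathsf H'(\omega,r)$ by changing $\mathsf H(\omega,r)$ as follows. At the start, also draw a uniform permutation $\pi$ of $[n]$. For each record, take an unused pair $(I,\zeta)$. Set $(z_t)_{t\in T(r)}=\pi(I)$, fill the other entries of $z$ uniformly with distinct remaining elements of $[n]$, and set $\beta_r=\zeta$. Conditionally on $\pi$, the tuples $z$ are independent and uniform.

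If the challenge bits are uniform, then $\mathsf H'(\omega,r)$ has the same law as $\mathsf H(\omega,r)$. Now suppose that they come from a seed $\xi$. Condition on $\xi$, and let $\omega^*$ be its weight. The string $\xi^r:=\xi\circ\pi^{-1}$ is uniform among the strings of weight $\omega^*$, and $\zeta=P(\xi_I)$ is the bit that \eqref{eq:real} prescribes for $\xi^r$. So $\mathsf H'(\omega^*,r)$ has the same law as $\mathsf H(\omega^*,r-1)$.

\emph{The distinguisher.} For each $\omega$ and each $r\in[R]$, run the test $n$ times on $\mathsf H(\omega,r)$ and $n$ times on $\mathsf H'(\omega,r)$. Each run uses fresh randomness and fresh challenge pairs. Declare the challenge pseudorandom if, for some $(\omega,r)$, the two acceptance frequencies differ by more than $1/(4R)$. This takes polynomial time and uses $O(n^{c+2})$ pairs, which is at most $n^{c+3}$ for large $n$.

The runs are independent, conditionally on $\xi$ in the pseudorandom case. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all frequencies are within $1/(9R)$ of their means. On this event, a uniform challenge gives only differences of at most $2/(9R)<1/(4R)$. For a pseudorandom challenge, \eqref{eq:gap} at $\omega^*$ gives a difference of at least
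\[
\frac1{2R}-\frac2{9R}>\frac1{4R}.
\]
The advantage is therefore $1-o(1)$, which contradicts Assumption~\ref{ass:prg}.

Finally, an efficient learner on $\cI(\kappa)$ has an exponent $c$ such that it runs in time $O(d^c)$ for all fixed $\epsilon$ and $\delta$. We have just ruled this out.
\end{proof}

\begin{remark}\label{rem:mean}
Fix a rational $\rho\in(0,1)$. With probability $1-\rho$, replace each generated record by the complete all-ones vector with label $-1$. Its score is $b^*\le-\gamma$, so Lemma~\ref{lem:real} still holds, and Lemma~\ref{lem:null} holds with $\rho\epsilon_0$ in place of $\epsilon_0$. The same proof therefore gives hardness on instances with
\[
\mathbb E\bigl[(f^*(x)-f^*(\tilde g(o)))^2\bigr]\le\rho\kappa^2\gamma^2 .
\]
Thus, under Assumption~\ref{ass:prg}, no fixed positive bound on the ratio of the mean-square elasticity to $\gamma^2$ guarantees efficient learning.
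\end{remark}

\end{document}
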